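\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\XI}{X^{\mathrm{I}}}
\newcommand{\Hone}{\textup{\textbf{H}\ref{ass}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}

\title[Sharp Lipschitz guarantees for Flow Matching]{Sharp Lipschitz guarantees for Flow Matching between log-concave distributions}
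\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Flow Matching (FM) can join two arbitrary distributions. When the base distribution is Gaussian, its transport map is known to obey the Lipschitz bound of Caffarelli's contraction theorem. We determine the optimal Lipschitz constant when base and target are general strongly log-concave and log-smooth distributions, coupled independently. The constant is exact in every dimension $d\ge3$ and at every noise level $\sigma\ge0$ of the Brownian bridge. For deterministic FM, Caffarelli's bound holds for all pairs with condition numbers $\kappa_0,\kappa_1$ if and only if $(\kappa_0-1)(\kappa_1-1)\le4$. For $\kappa_0=\kappa_1=\kappa$ it fails by a factor $\exp((\pi/8+o(1))\sqrt\kappa)$, which we compute in closed form. If the target is only strongly log-concave, no uniform bound exists, even for bases arbitrarily close to Gaussian. Noise restores one: over $1$-strongly log-concave pairs of arbitrary smoothness, the optimal constant is $\exp((c_\star+o(1))/\sigma)$ as $\sigma\to0$, with $c_\star=\Gamma(1/4)^2/(8\sqrt\pi)$.
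\end{abstract}

\maketitle

\section{Introduction}

Many generative models produce a sample by drawing a point from a base distribution $\mu$ and moving it along an Ordinary or Stochastic Differential Equation (ODE or SDE) until its law is the target $\nu$. A basic quantity attached to such a model is the Lipschitz constant of its flow. It bounds the amplification of errors made in the initialization, in the learned drift and in the numerical scheme. It also measures the regularity of the map that a one-step distilled generator has to represent.

The benchmark for this quantity comes from optimal transport. Write $\mu\propto e^{-V_0}$ and $\nu\propto e^{-V_1}$, and suppose that $\nabla^2V_0\preceq b_0\Id$ and $\nabla^2V_1\succeq a_1\Id$. Caffarelli's contraction theorem \cite{Caf00,CP23} states that the optimal transport map from $\mu$ to $\nu$ is Lipschitz with constant
\begin{equation}\label{eq:caff}
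\sqrt{b_0/a_1}
\end{equation}
in any dimension. Isotropic Gaussians show that no construction can do better. Kim and Milman \cite{KM12} proved that, for an isotropic Gaussian base, the same bound holds for the map obtained by reversing the Ornstein--Uhlenbeck flow. This map is the probability flow of a score-based diffusion model.

Flow Matching (FM), also known as rectified flow or stochastic interpolation \cite{AV23,Lip23,Liu23}, removes the need for a Gaussian base. One joins samples of $\mu$ and $\nu$ by straight lines and regresses the velocity on the current position. Replacing the lines by Brownian bridges gives an SDE, called bridge matching or Diffusion Flow Matching (DFM) \cite{ABV23,Pel23,Shi23,GCD24}. For a Gaussian base and the independent coupling, the FM map is the Kim--Milman map and satisfies \eqref{eq:caff}, see \cite{Dan25,GHJ24}. Daniels \cite{Dan25} also obtained Lipschitz bounds for FM between non-Gaussian distributions. To our knowledge, it has remained open whether Caffarelli's theorem holds for FM with a non-Gaussian log-concave base and, if it does not, what the correct constant is. This paper answers both questions.

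\medskip\noindent\textbf{Our contribution.}
We consider the independent coupling of two distributions whose potentials satisfy $a_i\Id\preceq\nabla^2V_i\preceq b_i\Id$, and we set $\kappa_i=b_i/a_i$. Theorem~\ref{thm:main} bounds the Lipschitz constant of the FM and DFM flows by an explicit one-dimensional integral. It also shows that this bound is exactly the worst case in every dimension $d\ge3$.

Theorem~\ref{thm:ode} evaluates the constant for deterministic FM. It equals \eqref{eq:caff} if and only if $(\kappa_0-1)(\kappa_1-1)\le4$. The contraction theorem therefore extends to a range of pairs in which neither distribution is Gaussian, and fails outside that range. The failure is exponential in $\sqrt\kappa$ when $\kappa_0=\kappa_1=\kappa$, and it is unbounded in $\kappa_1$ for each $\kappa_0>1$. Theorem~\ref{thm:sde} shows that any positive noise level gives a bound independent of $b_0$ and $b_1$, and identifies the rate at which this bound diverges as the noise vanishes.

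\medskip\noindent\textbf{Notation.}
We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $e_1,e_2,\dots$ for the canonical basis, and $\preceq$ for the Loewner order. The Jacobian matrix of $F$ in the space variable is $DF$, and $\Lip(F)$ is its Lipschitz constant. For $a\le b$, the closed disc of the complex plane with diameter $[a,b]$ is
\[
\D[a,b]=\Big\{\zeta\in\C:\ \Big|\zeta-\frac{a+b}2\Big|\le\frac{b-a}2\Big\}
=\big\{\zeta\in\C:\ |\zeta|^2+ab\le(a+b)\Re\zeta\big\}.
\]
We identify $\R^2$ with $\C$, so that $\xi\cdot\xi'/|\xi|^2=\Re(\xi'/\xi)$ for $\xi\neq0$.

\section{Flow Matching and its flow map}

We work under the following condition on the base and the target.

\begin{assumption}\label{ass}
The distributions $\mu$ and $\nu$ on $\R^d$ have densities proportional to $e^{-V_0}$ and $e^{-V_1}$. For $i=0,1$, the function $V_i$ is of class $C^2$ and $a_i\Id\preceq\nabla^2V_i\preceq b_i\Id$, where $0<a_i\le b_i<\infty$.
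\end{assumption}

\subsection{The interpolant}
Fix a noise level $\sigma\ge0$. Draw $X_0\sim\mu$ and $X_1\sim\nu$ independently, and join them by a Brownian bridge with diffusion coefficient $\sigma$. Jointly with the endpoints, the position at time $t\in[0,1]$ can be represented as
\begin{equation}\label{eq:interp}
\XI_t=(1-t)X_0+tX_1+\gamma_tZ,\qquad\gamma_t=\sigma\sqrt{t(1-t)},
\end{equation}
where $Z$ is a standard Gaussian vector independent of $(X_0,X_1)$. The case $\sigma=0$ is deterministic FM, and $\sigma>0$ is DFM.

\subsection{The Markovian projection and its flow}
The drift that FM and DFM learn by regression is
\begin{equation}\label{eq:drift}
\beta_t(x)=\frac{\E[X_1\mid\XI_t=x]-x}{1-t},\qquad t\in[0,1).
\end{equation}

\begin{proposition}\label{prop:reg}
Under \Hone, $\beta$ extends to a continuous function on $[0,1]\times\R^d$. It is differentiable in $x$, and $D\beta$ is continuous and bounded on $[0,1]\times\R^d$.
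\end{proposition}

The proof is in Appendix~\ref{app:reg}. It follows that, for every continuous path $B:[0,1]\to\R^d$, the equation
\begin{equation}\label{eq:flow}
\Phi^B_{s,t}(x)=x+\int_s^t\beta_\tau\big(\Phi^B_{s,\tau}(x)\big)\,\dd\tau+\sigma(B_t-B_s),\qquad0\le s\le t\le1,
\end{equation}
has a unique solution, which is $C^1$ in $x$. If $B$ is a Brownian motion independent of $X_0$, then $(\Phi^B_{0,t}(X_0))_t$ is the Markovian projection of the interpolant. By \cite{Gyo86} and \cite[Corollary 3.7]{BS13}, it has the same one-time marginals as $\XI$. In particular $\Phi^B_{0,1}(X_0)\sim\nu$. When $\sigma=0$ the path $B$ plays no role, and we call $T=\Phi_{0,1}$ the \emph{FM map}.

\begin{remark}
The FM map does not depend on the interpolation schedule. Indeed, $\phi_tX_0+\psi_tX_1$ equals $(\phi_t+\psi_t)\XI_{\tau(t)}$ with $\tau=\psi/(\phi+\psi)$, so its flow differs from \eqref{eq:flow} by a time change and a rescaling. Our results on $T$ thus cover, for instance, the trigonometric schedule.
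\end{remark}

\section{Main results}

\subsection{Lipschitz bounds}
For $i=0,1$, let $\D_i=\D[1/b_i,1/a_i]$. Define
\begin{equation}\label{eq:lambda}
\lambda(t)=\max_{\zeta_0\in\D_0,\ \zeta_1\in\D_1}\ \Re\frac{t\zeta_1-(1-t)\zeta_0-\sigma^2t}{(1-t)^2\zeta_0+t^2\zeta_1+\sigma^2t(1-t)},
\qquad
\Lambda_{s,t}=\exp\int_s^t\lambda(\tau)\,\dd\tau,
\end{equation}
and set $\Lambda=\Lambda_{0,1}$. The denominator has positive real part, so $\lambda$ is continuous on $[0,1]$. For real $\zeta_0,\zeta_1$, the fraction is the slope of $\beta_t$ for two one-dimensional Gaussians with variances $\zeta_0,\zeta_1$. Our first result says that the general worst case is found by allowing these variances to be complex.

\begin{theorem}\label{thm:main}
Fix $\sigma\ge0$ and $0<a_i\le b_i<\infty$ for $i=0,1$.
\begin{enumerate}
\item[(i)] Let $d\ge1$ and assume \Hone. Then $e\cdot D\beta_t(x)e\le\lambda(t)$ for all $t\in[0,1]$, $x\in\R^d$ and unit vectors $e$. Consequently, for every continuous path $B$ and all $s\le t$,
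\[
\Lip(\Phi^B_{s,t})\le\Lambda_{s,t}.
\]
\item[(ii)] Let $d\ge3$ and $\varepsilon>0$. There are pairs $(\mu_N,\nu_N)_{N\ge1}$ satisfying \Hone, with smooth potentials, whose flows satisfy, for every continuous path $B$ and all $s\le t$,
\[
\liminf_{N\to\infty}\Lip(\Phi^{N,B}_{s,t})\ge e^{-\varepsilon}\Lambda_{s,t}.
\]
\end{enumerate}
In particular, for $\sigma=0$ and each $d\ge3$, the supremum of $\Lip(T)$ under \Hone\ is exactly $\Lambda$.
\end{theorem}

\begin{remark}\label{rem:error}
The numbers $\Lambda_{t,1}$ control the propagation of errors. Let $\dd\hat X_t=\hat\beta_t\,\dd t+\sigma\,\dd B_t$ with $\hat X_0\sim\mu$, where $\hat\beta$ is any integrable adapted process, such as a learned drift frozen on a time grid. Compare $\hat X_t$ with $\Phi^B_{0,t}(\hat X_0)$. The noise cancels in the difference, so part (i) and the inequalities of Gr\"onwall and Minkowski give the Wasserstein bound
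\[
W_2(\mathrm{Law}(\hat X_1),\nu)\le\int_0^1\Lambda_{t,1}\,\E\big[|\hat\beta_t-\beta_t(\hat X_t)|^2\big]^{1/2}\,\dd t.
\]
Here the error is measured along the sampler's own trajectory.
\end{remark}

We now compare $\Lambda$ with Caffarelli's constant in the deterministic case.

\begin{theorem}\label{thm:ode}
Let $\sigma=0$. Then
\[
\Lambda=\sqrt{b_0/a_1}\;e^{\mathcal E(\kappa_0,\kappa_1)},
\]
where $\mathcal E\ge0$ is a symmetric function of the condition numbers with the following properties.
\begin{enumerate}
\item[(i)] $\mathcal E(\kappa_0,\kappa_1)=0$ if and only if $(\kappa_0-1)(\kappa_1-1)\le4$.
\item[(ii)] For $\kappa\ge3$ and $q=(\kappa-1)/(2\sqrt\kappa)$,
\[
\mathcal E(\kappa,\kappa)=\frac q4\Big(3\arctan q-\frac\pi2\Big)+\frac14\log\frac{32(\kappa-1)}{(\kappa+1)^3}.
\]
In particular, $\mathcal E(\kappa,\kappa)\sim\frac\pi8\sqrt\kappa$ as $\kappa\to\infty$.
\item[(iii)] For fixed $\kappa_0$, as $\kappa_1\to\infty$,
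\[
\mathcal E(\kappa_0,\kappa_1)=\frac{(\sqrt{\kappa_0}-1)^2}{8\sqrt{\kappa_0}}\log\kappa_1+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that both Hessians lie between $\Id$ and $\kappa\Id$. The optimal transport map is then $\sqrt\kappa$-Lipschitz, and so is the FM map if $\kappa\le3$. For $\kappa=10^4$ the optimal transport map is $100$-Lipschitz, whereas the FM map can have Lipschitz constant larger than $10^{17}$, already in $\R^3$.
\end{remark}

\begin{remark}
For $\kappa_0=1$, part (i) gives back the Kim--Milman bound, whatever the value of $b_1$. Part (iii) shows that this uniformity is unstable. For any $\eta>0$ and $M>0$, there are a base with $\Id\preceq\nabla^2V_0\preceq(1+\eta)\Id$ and a $1$-strongly log-concave target on $\R^3$ such that $\Lip(T)>M$. Caffarelli's constant for this pair is $\sqrt{1+\eta}$.
\end{remark}

\begin{remark}\label{rem:typical}
In our three-dimensional examples, the expansion is exhibited at points in the tails of $\mu$. Nevertheless, restricting attention to typical points cannot improve a dimension-free bound. Let $\sigma=0$ and take a pair with $\Lip(T)>\Lambda-\varepsilon$. Since $T$ is $C^1$, the set $\{\|DT\|_{\mathrm{op}}>\Lambda-\varepsilon\}$ is open and nonempty, so it has positive $\mu$-measure. The pair $(\mu^{\otimes k},\nu^{\otimes k})$ satisfies \Hone, and its FM map acts as $T$ on each block. The Jacobian of this map therefore has norm larger than $\Lambda-\varepsilon$ with probability tending to one as $k\to\infty$.
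\end{remark}

With noise, the constant stays bounded as $b_0,b_1\to\infty$.

\begin{theorem}\label{thm:sde}
Let $\sigma>0$ and $a_0=a_1=1$, and let $\bar\Lambda(\sigma)$ be the supremum of $\Lambda$ over $b_0,b_1\in[1,\infty)$. Set $c_\star=\Gamma(1/4)^2/(8\sqrt\pi)\approx0.927$. Then
\[
\bar\Lambda(\sigma)\le(1+\sigma^{-2})\exp(1+c_\star/\sigma)
\qquad\text{and}\qquad
\lim_{\sigma\to0}\sigma\log\bar\Lambda(\sigma)=c_\star.
\]
\end{theorem}

\subsection{Related works and comparison with known bounds}

\subsubsection*{Gaussian base.}
The construction of \cite{KM12} has been extended to wider classes of targets in \cite{MS23}, and it has a stochastic counterpart in the Brownian transport map \cite{MS24}. In the language of FM, Lipschitz estimates for a Gaussian base appear in \cite{GHJ24,Dan25}. In this setting $D\beta_t$ is an affine function of a conditional covariance matrix. It is therefore symmetric, and one-sided information on $\nabla^2V_1$ is enough to control it. For a general base, $D\beta_t$ need not be symmetric, which is what makes the growth in Theorem~\ref{thm:ode} possible. This growth is specific to direct interpolation: composing the heat-flow maps of \cite{MS23} from $\mu$ to a Gaussian and from the Gaussian to $\nu$ achieves \eqref{eq:caff}.

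If $\mu$ and $\nu$ are both Gaussian, with arbitrary covariances $\Sigma_0$ and $\Sigma_1$, the FM map is affine \cite{HCD25,MKW25}. Its linear part $A$ satisfies $A\Sigma_0A^{\mathrm T}=\Sigma_1$, hence $AA^{\mathrm T}\preceq(b_0/a_1)\Id$. Thus no Gaussian example, however anisotropic, detects the failure of \eqref{eq:caff}.

\subsubsection*{Non-Gaussian base.}
The closest work is that of Daniels \cite{Dan25}. Besides the sharp bound for a Gaussian base, it constructs Lipschitz FM maps between non-Gaussian log-concave distributions, using the Brascamp--Lieb inequality to control the Jacobian of the velocity. Mena, Kuchibhotla and Wasserman \cite{MKW25} prove existence and regularity of the FM map between smooth strongly log-concave densities, and derive estimation rates by perturbing the ODE. The Wasserstein guarantees of \cite{AV23,BDD24} contain the exponential of a time-integrated Lipschitz constant of the velocity.

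These results are upper bounds, and we know of no earlier lower bound exceeding \eqref{eq:caff} under \Hone. By Theorem~\ref{thm:main}, every Lipschitz bound for the flow that depends only on $a_0,b_0,a_1,b_1$ and $\sigma$ is at least $\Lambda$. By Theorem~\ref{thm:ode}, an exponential dependence on the condition number is a feature of the FM map itself, so a finer analysis cannot remove it.

\subsection{The method of proof}
We outline the argument here. Complete proofs are in Appendix~\ref{app}.

Our starting point is a technique used by Gentiloni Silveri, Conforti and Durmus \cite{GCD24} in their KL analysis of DFM. An integration by parts moves derivatives from the bridge kernel onto the density of the coupling. This removes the singularity of \eqref{eq:drift} at $t=1$, and expresses $\beta$ and $D\beta$ through conditional moments of the scores $\nabla V_0$ and $\nabla V_1$.

For the upper bound, we must estimate the conditional covariance between a coordinate of one endpoint and a coordinate of the score of the other. We represent this covariance by a vector field obtained by duality from the Brascamp--Lieb inequality, as is done for Stein kernels with the Poincar\'e inequality in \cite{CFP19}. We then restrict the two Hessians, viewed as multiplication operators, to a two-dimensional subspace of $L^2$. This leaves a problem about $2\times2$ matrices, in which the slack in the Brascamp--Lieb inequality is a single parameter. The covariance is monotone in that parameter, and both extreme values are bounded by the maximum that defines $\lambda$. The description of symmetric matrices by discs is that of scaled relative graphs \cite{RHY22}. The threshold in Theorem~\ref{thm:ode}(i) reduces to finding the least eigenvalue of a symmetrized product of two positive matrices, a problem solved by Strang \cite{Str62}.

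For the lower bound, we replace $V_i$ by $N^2V_i(\cdot/N)$. This preserves \Hone\ and concentrates the conditional law of the endpoints at its mode. Along a suitable trajectory, the two modal endpoints move monotonically on a line, so their positions encode the time. We can therefore prescribe the Hessians transverse to this line as functions of time. At each time we choose a nearly extremal pair of matrices, rotated so that the current tangent vector is the direction of fastest growth. Creating instability by such a rotation is a classical device for linear ODEs \cite{MY60}.

\section{Conclusion}
We have computed the worst-case Lipschitz constant of FM and DFM between strongly log-concave and log-smooth distributions in dimension $d\ge3$. For deterministic FM, Caffarelli's theorem holds exactly when $(\kappa_0-1)(\kappa_1-1)\le4$, and the constant can be exponentially larger otherwise. Some questions remain. First, in dimension one the FM map is the monotone rearrangement and satisfies \eqref{eq:caff}, but in dimension two we do not know whether $\Lambda$ is optimal above the threshold. Second, Remark~\ref{rem:typical} may require a very large dimension, and it would be useful to know how much typical trajectories can expand when $d$ is polynomial in $\kappa$. Finally, one may ask whether minibatch optimal transport couplings reduce the constant, and at what batch size.

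\appendix
\section{Postponed proofs}\label{app}

We use the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL76} in the following form. If a probability measure has density proportional to $e^{-\Psi}$, where $\Psi$ is $C^2$ and strongly convex, then every $C^1$ function $h$ of finite variance satisfies
\begin{equation}\label{eq:BL}
\Var(h)\le\E\big[\nabla h\cdot(\nabla^2\Psi)^{-1}\nabla h\big].
\end{equation}
All the potentials below are strongly convex with bounded Hessian. The resulting Gaussian tails justify the integrations by parts and the differentiations under the integral sign.

\subsection{Regularity of the drift}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
For $t\in[0,1]$, $x\in\R^d$ and $w=(y,z)\in\R^{2d}$, set
\begin{gather*}
x_0=x-\gamma_tz-ty,\qquad x_1=x-\gamma_tz+(1-t)y,\\
\Psi_{t,x}(w)=V_0(x_0)+V_1(x_1)+\tfrac12|z|^2,\qquad G=\nabla V_0(x_0)+\nabla V_1(x_1).
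\end{gather*}
By a linear change of variables, the law of $(X_1-X_0,Z)$ given $\XI_t=x$ has density proportional to $e^{-\Psi_{t,x}}$. Write $\E_{t,x}$ and $\Cov_{t,x}$ for expectation and covariance under this law. The Hessian of $\Psi_{t,x}$ dominates the quadratic form
\[
a_0|\gamma_tz+ty|^2+a_1|\gamma_tz-(1-t)y|^2+|z|^2,
\]
which is positive definite for every $t\in[0,1]$. By compactness, there is $c>0$ such that
\begin{equation}\label{eq:unif}
\nabla^2\Psi_{t,x}\succeq c\Id\qquad\text{for all }(t,x)\in[0,1]\times\R^d.
\end{equation}

Since $\nabla_z\Psi_{t,x}=z-\gamma_tG$, integration by parts gives $\E_{t,x}[z]=\gamma_t\E_{t,x}[G]$. Moreover $(x_1-x)/(1-t)=y-\gamma_tz/(1-t)$. Hence, for $t<1$,
\begin{equation}\label{eq:scoreform}
\beta_t(x)=\E_{t,x}[y-\sigma^2tG].
\end{equation}
The right-hand side is continuous on $[0,1]\times\R^d$. As $\nabla_x\Psi_{t,x}=G$, its Jacobian is
\[
D\beta_t(x)=-\sigma^2t\,\E_{t,x}\big[\nabla^2V_0(x_0)+\nabla^2V_1(x_1)\big]-\Cov_{t,x}(y-\sigma^2tG,\,G),
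\]
which is also continuous. The first term is bounded by \Hone. The second is bounded by \eqref{eq:BL} and \eqref{eq:unif}, because $G$ is Lipschitz in $w$ uniformly in $(t,x)$.
\end{proof}

\subsection{Preliminary results}

We begin with elementary facts about discs.

\begin{lemma}\label{lem:disc}
Let $0<a\le b$ and $0<a'\le b'$.
\begin{enumerate}
\item[(i)] The map $\zeta\mapsto1/\zeta$ sends $\D[a,b]$ onto $\D[1/b,1/a]$.
\item[(ii)] If $A$ is a symmetric $2\times2$ matrix with spectrum in $[a,b]$ and $\xi\in\R^2\setminus\{0\}$, then the complex number $(A\xi)/\xi$ belongs to $\D[a,b]$. Conversely, every $\zeta\in\D[a,b]$ equals $Ae_1$ for such a matrix.
\item[(iii)] We have
\[
\max_{P\in\D[a,b],\ Q\in\D[a',b']}\Re\frac{P-Q}{P+Q}
=\max_{n\in[a,b]}\frac{(n-a')(n+b')}{n^2+a'b'+(a'+b')\frac{n^2+ab}{a+b}}.
\]
This identity also holds for $0=a<b$.
\end{enumerate}
\end{lemma}

\begin{proof}
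If $|w|>\rho$, inversion maps the disc with center $w$ and radius $\rho$ onto the disc with center $\bar w/(|w|^2-\rho^2)$ and radius $\rho/(|w|^2-\rho^2)$. This gives (i).

For (ii), let $c=(a+b)/2$. The first claim follows from $|A\xi-c\xi|\le\frac{b-a}2|\xi|$. For the converse, write $\zeta-c=p_1+\mathrm ip_2$ and take $A=c\Id+\left(\begin{smallmatrix}p_1&p_2\\p_2&-p_1\end{smallmatrix}\right)$, whose eigenvalues are $c\pm|\zeta-c|$.

For (iii), let $c'$ and $\rho'$ be the center and radius of $\D[a',b']$. Fix $P$ and put $n=|P|$. Then $|P+c'|^2-\rho'^2=n^2+2c'\Re P+a'b'>0$, and the inversion formula gives
\[
\max_Q\Re\Big(\frac{2P}{P+Q}-1\Big)=\frac{2(n^2+c'\Re P+n\rho')}{n^2+2c'\Re P+a'b'}-1=\frac{(n-a')(n+b')}{n^2+a'b'+(a'+b')\Re P}.
\]
For fixed $Q$, the function $\Re\frac{P-Q}{P+Q}$ is harmonic in $P$, so we may restrict $P$ to the boundary circle. There $\Re P=(n^2+ab)/(a+b)$, and $n$ takes all values in $[a,b]$.
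\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{lem:key}
Let $Y_1,Y_2$ be independent random vectors in $\R^d$ with densities proportional to $e^{-U_1}$ and $e^{-U_2}$. Assume that $U_j$ is $C^2$ and $l_j\Id\preceq\nabla^2U_j\preceq L_j\Id$, with $0<l_j\le L_j<\infty$. Let $m(x)=\E[Y_1\mid Y_1+Y_2=x]$. Then, for every $x$ and every unit vector $e$,
\begin{equation}\label{eq:key}
e\cdot Dm(x)e\le\max\Big\{\Re\frac{\zeta_1}{\zeta_1+\zeta_2}:\ \zeta_j\in\D[1/L_j,1/l_j],\ j=1,2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:disc}(i), the right-hand side equals
\[
\omega=\max\Big\{\Re\frac{P_2}{P_1+P_2}:\ P_j\in\D[l_j,L_j],\ j=1,2\Big\}.
\]
Fix $x$ and $e$. All expectations in this proof refer to the conditional law $\varrho(\dd y)\propto e^{-U_1(y)-U_2(x-y)}\dd y$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\varrho;\R^d)$. We view $e$ as a constant vector field of norm one.

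\emph{Step 1: covariance identities.}
Put $H_1(y)=\nabla^2U_1(y)$, $H_2(y)=\nabla^2U_2(x-y)$ and $H=H_1+H_2$. Define
\[
f(y)=e\cdot y,\qquad g_1(y)=e\cdot\nabla U_1(y),\qquad g_2(y)=-e\cdot\nabla U_2(x-y).
\]
Then $\nabla f=e$ and $\nabla g_j=H_je$. Differentiating $m$ in the direction $e$ gives
\[
J:=e\cdot Dm(x)e=\Cov(f,g_2).
\]
The function $g_1+g_2$ is the derivative of the potential of $\varrho$ in the direction $e$. Integration by parts therefore gives $\Cov(f,g_1+g_2)=1$.

\emph{Step 2: duality.}
Let $\mathcal F=\operatorname{span}(f,g_1,g_2)$. Equip the finite-dimensional space $\{\nabla h:h\in\mathcal F\}$ with the inner product $\langle\cdot,H^{-1}\cdot\rangle$. By the Cauchy--Schwarz inequality and \eqref{eq:BL}, the linear form $\nabla h\mapsto\Cov(f,h)$ is well defined and has norm at most $\Var(f)^{1/2}$. Let $w$ be its Riesz representative and $\psi=H^{-1}w$. Then $\Cov(f,h)=\langle\psi,\nabla h\rangle$ for all $h\in\mathcal F$, and $\langle\psi,H\psi\rangle\le\Var(f)$. Taking $h=f$, $h=g_1+g_2$ and $h=g_2$, we obtain
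\begin{equation}\label{eq:three}
\langle\psi,H\psi\rangle\le\langle\psi,e\rangle,\qquad\langle\psi,He\rangle=1,\qquad\langle\psi,H_2e\rangle=J.
\end{equation}

\emph{Step 3: reduction to two dimensions.}
Choose an orthonormal pair $(\phi_1,\phi_2)$ in $L^2(\varrho;\R^d)$ with $\phi_1=e$ and $\psi=v_1\phi_1+v_2\phi_2$ for some $v\in\R^2$. For $j=1,2$, let $A_j$ be the $2\times2$ matrix with entries $\langle\phi_k,H_j\phi_{k'}\rangle$. It is symmetric, with spectrum in $[l_j,L_j]$. With $A=A_1+A_2$, the relations \eqref{eq:three} become
\[
(Av)_1=1,\qquad v_2\,(Av)_2\le0,\qquad J=e_1\cdot A_2v.
\]
Set $J_\infty=(A_2)_{11}/A_{11}$. Since $(A_j)_{11}\in[l_j,L_j]$, we have $J_\infty\le\omega$. If $v_2=0$, then $v_1=1/A_{11}$ and $J=J_\infty$, which proves the claim in this case.

If $v_2\ne0$, then $\ell_0=-(Av)_2/v_2$ is nonnegative and $(A+\ell_0e_2e_2^{\mathrm T})v=e_1$. Hence $J=F(\ell_0)$, where
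\[
F(\ell)=e_1\cdot A_2(A+\ell e_2e_2^{\mathrm T})^{-1}e_1=\frac{(A_2)_{11}(A_{22}+\ell)-(A_2)_{12}A_{12}}{\det A+\ell A_{11}}.
\]
This is a ratio of affine functions whose denominator is positive on $[0,\infty)$. So $F$ is monotone there, and it tends to $J_\infty$ at infinity. It follows that $J\le\max(F(0),J_\infty)$.

Finally, let $\xi=A^{-1}e_1$ and $P_j=(A_j\xi)/\xi$. By Lemma~\ref{lem:disc}(ii), $P_j\in\D[l_j,L_j]$. Therefore
\[
F(0)=\frac{A\xi\cdot A_2\xi}{|A\xi|^2}=\Re\frac{P_2}{P_1+P_2}\le\omega.\qedhere
\]
\end{proof}

The last lemma prescribes the Hessian of a potential transversally to a line.

\begin{lemma}\label{lem:tube}
Let $0<a<h<b$. Let $r\mapsto A(r)$ be a smooth family of symmetric $2\times2$ matrices, with spectrum in $(a,b)$ and equal to $h\Id$ outside a compact subset of $\R$. There is a smooth function $V$ on $\R^3$ such that $a\Id\preceq\nabla^2V\preceq b\Id$ everywhere and, for all $r\in\R$,
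\[
\nabla V(re_3)=hre_3,\qquad\nabla^2V(re_3)=\diag(A(r),h).
\]
\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $L\ge1$ and $y\in\R^2$, set $\chi_L(y)=\chi(L^{-1}\log|y|)$, with $\chi_L(0)=1$. Define
\[
V(y,r)=\tfrac h2(|y|^2+r^2)+\tfrac12\chi_L(y)\,y\cdot(A(r)-h\Id)y.
\]
As $\chi_L=1$ near the origin, $V$ is smooth and has the required derivatives on the axis. The function $\chi_L$ is supported in $\{|y|\le e^{-L}\}$, and $|y||\nabla\chi_L|+|y|^2\|\nabla^2\chi_L\|_{\mathrm{op}}=O(1/L)$. Since $A$, $A'$ and $A''$ are bounded, we get, uniformly on $\R^3$,
\[
\nabla^2V(y,r)=\diag\big((1-\chi_L(y))h\Id+\chi_L(y)A(r),\ h\big)+O(1/L).
\]
The spectrum of the leading term stays in a fixed compact subinterval of $(a,b)$. It suffices to take $L$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
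We first recall a standard fact. If $Y$ has a potential with Hessian between $l\Id$ and $L\Id$, and $Z$ is an independent standard Gaussian, then $Y+\gamma Z$ has a potential with Hessian between $(1/l+\gamma^2)^{-1}\Id$ and $(1/L+\gamma^2)^{-1}\Id$. Indeed, for $\gamma>0$ this Hessian equals $\gamma^{-2}\Id-\gamma^{-4}\Cov(Y\mid Y+\gamma Z=x)$. The covariance is at most $(l+\gamma^{-2})^{-1}\Id$ by \eqref{eq:BL}, and at least $(L+\gamma^{-2})^{-1}\Id$ by the Cram\'er--Rao inequality.

Fix $t\in(0,1)$, and apply Lemma~\ref{lem:key} to $Y_1=tX_1$ and $Y_2=(1-t)X_0+\gamma_tZ$. The two discs in \eqref{eq:key} are $t^2\D_1$ and $(1-t)^2\D_0+\gamma_t^2$. Since $\beta_t(x)=(m(x)/t-x)/(1-t)$, we find
\begin{equation}\label{eq:lambda2}
e\cdot D\beta_t(x)e\le\frac1{1-t}\max_{\zeta_0\in\D_0,\ \zeta_1\in\D_1}\Re\Big(\frac{t\zeta_1}{(1-t)^2\zeta_0+t^2\zeta_1+\gamma_t^2}-1\Big)=\lambda(t).
\end{equation}
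The bound by $\lambda(t)$ extends to $t\in\{0,1\}$ by continuity.

Now let $\delta_t=\Phi^B_{s,t}(x)-\Phi^B_{s,t}(x')$. The path $B$ cancels in this difference, so $\delta$ is $C^1$ and $\frac{\dd}{\dd t}|\delta_t|^2\le2\lambda(t)|\delta_t|^2$. Gr\"onwall's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
It is enough to treat $d=3$. For larger $d$, we multiply both distributions by Gaussians satisfying \Hone\ in the remaining coordinates, and the flow splits accordingly. For positive definite matrices $C_0,C_1$ of the same size, write
\[
M_t(C_0,C_1)=\big(tC_1-(1-t)C_0-\sigma^2t\Id\big)\big((1-t)^2C_0+t^2C_1+\gamma_t^2\Id\big)^{-1}.
\]

\emph{Step 1: a scaling limit.}
Let $V_0,V_1$ be any smooth potentials satisfying \Hone. The potentials $N^2V_i(\cdot/N)$ satisfy \Hone\ with the same constants. Let $(\mu_N,\nu_N)$, $\beta^N$ and $\Phi^{N,B}$ be the associated distributions, drift and flow. We keep the notation $\Psi_{t,x}$ and $G$ of Appendix~\ref{app:reg} for the unscaled potentials. By \eqref{eq:scoreform} and a change of variables, $N^{-1}\beta^N_t(Nx)$ is the mean of $y-\sigma^2tG$ under the density proportional to $e^{-N^2\Psi_{t,x}}$.

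Let $w_\ast$ be the minimizer of $\Psi_{t,x}$, and let $\beta^\infty_t(x)$ be the value of $y-\sigma^2tG$ at $w_\ast$. Under the above density, \eqref{eq:unif} and an integration by parts give
\[
cN^2\,\E|w-w_\ast|^2\le N^2\,\E[(w-w_\ast)\cdot\nabla\Psi_{t,x}(w)]=2d.
\]
Since $y-\sigma^2tG$ is uniformly Lipschitz in $w$, it follows that
\begin{equation}\label{eq:conv}
\sup_{t,x}\big|N^{-1}\beta^N_t(Nx)-\beta^\infty_t(x)\big|=O(1/N).
\end{equation}

The minimizer is characterized by $t\nabla V_0(x_0)=(1-t)\nabla V_1(x_1)$ and $z=\gamma_tG$. Writing $p$ for the value of $G$ there, this is equivalent to
\begin{equation}\label{eq:lagr}
\nabla V_0(x_0)=(1-t)p,\qquad\nabla V_1(x_1)=tp,\qquad x=(1-t)x_0+tx_1+\gamma_t^2p,
\end{equation}
and then $\beta^\infty_t(x)=x_1-x_0-\sigma^2tp$. Equations \eqref{eq:lagr} express $x_0$, $x_1$ and $x$ as smooth functions of $p\in\R^d$. The Jacobian of $p\mapsto x$ is
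\[
(1-t)^2\nabla^2V_0(x_0)^{-1}+t^2\nabla^2V_1(x_1)^{-1}+\gamma_t^2\Id,
\]
which is uniformly positive definite. So this map is a diffeomorphism, and
\begin{equation}\label{eq:jacinf}
D\beta^\infty_t(x)=M_t\big(\nabla^2V_0(x_0)^{-1},\nabla^2V_1(x_1)^{-1}\big).
\end{equation}
In particular, $D\beta^\infty$ is continuous and bounded. Let $\Phi^\infty_{s,t}$ be the flow of the ODE with velocity $\beta^\infty$. Divide \eqref{eq:flow} by $N$. The noise term tends to zero uniformly in time, so \eqref{eq:conv} and Gr\"onwall's lemma give $N^{-1}\Phi^{N,B}_{s,t}(Nx)\to\Phi^\infty_{s,t}(x)$ for every $x$. Consequently
\begin{equation}\label{eq:lsc}
\liminf_{N\to\infty}\Lip(\Phi^{N,B}_{s,t})\ge\Lip(\Phi^\infty_{s,t}).
\end{equation}

\emph{Step 2: a planar linear system with nearly maximal growth.}
Let $\mathcal K$ be the compact convex set of pairs $(C_0,C_1)$ of symmetric $2\times2$ matrices such that the spectrum of $C_i$ lies in $I_i=[1/b_i,1/a_i]$. Let $c_i$ be the midpoint of $I_i$.

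Fix $t$ and a maximizer $(\zeta_0,\zeta_1)$ in \eqref{eq:lambda}. By Lemma~\ref{lem:disc}(ii), there is $(C_0,C_1)\in\mathcal K$ with $C_ie_1=\zeta_i$. The matrix $M_t(C_0,C_1)$ sends the vector $\xi=(1-t)^2\zeta_0+t^2\zeta_1+\gamma_t^2$ to $t\zeta_1-(1-t)\zeta_0-\sigma^2t$. Hence $\xi\cdot M_t(C_0,C_1)\xi=\lambda(t)|\xi|^2$. Conjugating $C_0$ and $C_1$ by the same rotation, we obtain a pair in $\mathcal K$ with $e_1\cdot M_t(C_0,C_1)e_1=\lambda(t)$.

By uniform continuity on $[0,1]\times\mathcal K$, there is a piecewise constant path in $\mathcal K$ along which $e_1\cdot M_te_1\ge\lambda(t)-\varepsilon/2$. Replace this path by $(c_0\Id,c_1\Id)$ near $t=0$ and $t=1$, contract it slightly towards that pair, and mollify it. Each operation stays in $\mathcal K$ and can be made arbitrarily small in $L^1$. We obtain a smooth path $(\hat C_0(t),\hat C_1(t))$ such that:
\begin{itemize}
\item $\hat C_i(t)=c_i\Id$ near $t=0$ and $t=1$;
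\item the spectrum of $\hat C_i(t)$ lies in the interior of $I_i$ whenever $a_i<b_i$;
\item the matrices $\hat M_t=M_t(\hat C_0(t),\hat C_1(t))$ satisfy $\int_0^1(\lambda(t)-e_1\cdot\hat M_te_1)_+\,\dd t\le\varepsilon$.
\end{itemize}
Let $R_t$ be the rotation by the angle $\int_0^te_2\cdot\hat M_\tau e_1\,\dd\tau$, and define
\[
C_i(t)=R_t\hat C_i(t)R_t^{\mathrm T},\qquad\delta_t=\exp\Big(\int_0^te_1\cdot\hat M_\tau e_1\,\dd\tau\Big)R_te_1.
\]
Then
\begin{equation}\label{eq:linear}
\dot\delta_t=|\delta_t|\,R_t\hat M_te_1=M_t(C_0(t),C_1(t))\,\delta_t,
\qquad
|\delta_t|\ge e^{-\varepsilon}\Lambda_{s,t}|\delta_s|\quad\text{for }s\le t.
\end{equation}

\emph{Step 3: a trajectory along which the endpoints encode the time.}
Set
\[
S_t=(1-t)^2c_0+t^2c_1+\gamma_t^2,\qquad K_t=tc_1-(1-t)c_0-\sigma^2t.
\]
Let $r(t)>0$ solve $\dot r=K_tr/S_t$ with $r(0)=1$. Define $p(t)=r(t)/S_t$, $r_0(t)=c_0(1-t)p(t)$ and $r_1(t)=c_1tp(t)$. We have $\dot p=(K_t-\dot S_t)p/S_t$ and $K_t-\dot S_t=(1-t)(c_0-\sigma^2)-tc_1$. Therefore
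\[
\dot r_0=-\frac{c_0\,(tc_1+\sigma^2(1-t))\,p}{S_t}<0,\qquad\dot r_1=\frac{c_0c_1(1-t)\,p}{S_t}>0\qquad\text{on }(0,1).
\]
Each $r_i$ is thus a diffeomorphism from $(0,1)$ onto a bounded open interval. Define $A_i(r_i(t))=C_i(t)^{-1}$ on this interval, and $A_i=c_i^{-1}\Id$ elsewhere. The function $A_i$ is smooth, because $C_i(t)=c_i\Id$ near $t=0$ and $t=1$.

If $a_i<b_i$, let $V_i$ be given by Lemma~\ref{lem:tube} with $A=A_i$ and $h=1/c_i$. If $a_i=b_i$, let $V_i(x)=a_i|x|^2/2$. In both cases \Hone\ holds, and
\[
\nabla V_i(r_i(t)e_3)=c_i^{-1}r_i(t)e_3,\qquad\nabla^2V_i(r_i(t)e_3)^{-1}=\diag(C_i(t),c_i).
\]

\emph{Step 4: conclusion.}
For these potentials and $x=r(t)e_3$, the system \eqref{eq:lagr} is solved by $p=p(t)e_3$ and $x_i=r_i(t)e_3$. Hence $\beta^\infty_t(r(t)e_3)=K_tp(t)e_3=\dot r(t)e_3$, so $t\mapsto r(t)e_3$ is a trajectory of $\Phi^\infty$. By \eqref{eq:jacinf}, the Jacobian of $\beta^\infty$ along this trajectory is
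\[
\diag\big(M_t(C_0(t),C_1(t)),\ K_t/S_t\big).
\]
By \eqref{eq:linear}, the vector $(\delta_t,0)$ solves the linearized equation. Therefore $D\Phi^\infty_{s,t}(r(s)e_3)$ maps $(\delta_s,0)$ to $(\delta_t,0)$, and $\Lip(\Phi^\infty_{s,t})\ge e^{-\varepsilon}\Lambda_{s,t}$. Together with \eqref{eq:lsc}, this proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ode}}
Substitute $u=t/(1-t)$ in the expression \eqref{eq:lambda2} for $\lambda$. Since $\dd u/u=\dd t/(t(1-t))$, we get, for every $\sigma\ge0$,
\begin{equation}\label{eq:omega}
\log\Lambda=\int_0^\infty\Big(\omega(u)-\frac u{1+u}\Big)\frac{\dd u}u,
\qquad
\omega(u)=\max_{\zeta_0\in\D_0,\ \zeta_1\in\D_1}\Re\frac{u^2\zeta_1}{u^2\zeta_1+\zeta_0+\sigma^2u}.
\end{equation}

Now let $\sigma=0$. If the maximum is replaced by the value at $\zeta_0=1/b_0$ and $\zeta_1=1/a_1$, namely $u^2/(u^2+a_1/b_0)$, the integral equals $\frac12\log(b_0/a_1)$. Put $s=a_1/(b_0u^2)$, $z_0=b_0\zeta_0$ and $z_1=1/(a_1\zeta_1)$. Then $z_i$ ranges over $\D[1,\kappa_i]$, and $\log\Lambda=\frac12\log(b_0/a_1)+\mathcal E$ with
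\begin{equation}\label{eq:E}
\mathcal E(\kappa_0,\kappa_1)=\frac12\int_0^\infty\Big(\max_{z_i\in\D[1,\kappa_i]}\Re\frac1{1+sz_0z_1}-\frac1{1+s}\Big)\frac{\dd s}s.
\end{equation}
The integrand is continuous, nonnegative and symmetric in $(\kappa_0,\kappa_1)$.

We need a second form of this integral. Put $r=\kappa_0s$, $P=\kappa_0/z_0\in\D[1,\kappa_0]$ and $Q=rz_1\in\D[r,r\kappa_1]$, so that $1/(1+sz_0z_1)=P/(P+Q)$. By Lemma~\ref{lem:disc}(iii),
\begin{gather}
\mathcal E(\kappa_0,\kappa_1)=\frac14\int_0^\infty\Big(\theta(r)-\frac{\kappa_0-r}{\kappa_0+r}\Big)\frac{\dd r}r,\label{eq:E2}\\
\theta(r)=\max_{P,Q}\Re\frac{P-Q}{P+Q}=\max_{n\in[1,\kappa_0]}\frac{(n-r)(n+r\kappa_1)}{n^2+r^2\kappa_1+r(1+\kappa_1)\frac{n^2+\kappa_0}{1+\kappa_0}}.\label{eq:theta}
\end{gather}
At $n=\kappa_0$, the last fraction equals $(\kappa_0-r)/(\kappa_0+r)$.

\begin{proof}[Proof of (i)]
If $\Re(z_0z_1)\ge1$ on the product of the two discs, then
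\[
\Re\frac1{1+sz_0z_1}\le\frac1{|1+sz_0z_1|}\le\frac1{1+s},
\]
and $\mathcal E=0$. If $\Re(z_0z_1)<1$ for some pair, a first-order expansion in $s$ shows that the integrand of \eqref{eq:E} is positive for small $s$. Hence $\mathcal E=0$ if and only if $\min\Re(z_0z_1)\ge1$.

For fixed $z_0$, the minimum of $2\Re(z_0z_1)$ over $z_1$ is $(\kappa_1+1)\Re z_0-(\kappa_1-1)|z_0|$. For fixed $n=|z_0|\in[1,\kappa_0]$, the least value of $\Re z_0$ is $(n^2+\kappa_0)/(1+\kappa_0)$. Thus
\[
2\min\Re(z_0z_1)=\min_{n\in[1,\kappa_0]}\Big\{\frac{\kappa_1+1}{\kappa_0+1}(n^2+\kappa_0)-(\kappa_1-1)n\Big\}.
\]
The function in braces is convex and equals $2$ at $n=1$. Its derivative at that point is
\[
\frac{2(\kappa_1+1)}{\kappa_0+1}-(\kappa_1-1)=\frac{4-(\kappa_0-1)(\kappa_1-1)}{\kappa_0+1}.
\]
If this derivative is nonnegative, the minimum is $2$. If it is negative, then $\kappa_0>1$ and the minimum is smaller than $2$.
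\end{proof}

\begin{proof}[Proof of (ii)]
Both sides vanish at $\kappa=3$, so let $\kappa_0=\kappa_1=\kappa>3$. The denominator in \eqref{eq:theta} factors as $(1+r)(n^2+r\kappa)$, and the fraction equals
\[
\frac1{1+r}\Big(1+r\,\frac{(\kappa-1)n-\kappa(1+r)}{n^2+r\kappa}\Big).
\]
Let $\Delta=\sqrt{(1+r)^2+4q^2r}$. As a function of $n>0$, this expression increases up to
\[
n_\ast=\frac{\kappa(1+r+\Delta)}{\kappa-1}>1
\]
and decreases afterwards. Its value at $n_\ast$ is $(1-r+\Delta)/(2(1+r))$.

The number $n_\ast$ increases with $r$ and equals $\kappa$ at $r_\ast=\kappa(\kappa-3)/(3\kappa-1)$. Indeed, at $r=r_\ast$ we have
\begin{equation}\label{eq:rstar}
1+r=\frac{\kappa^2-1}{3\kappa-1},\qquad\Delta=\frac{2(\kappa-1)^2}{3\kappa-1},\qquad\kappa+r=\frac{4\kappa(\kappa-1)}{3\kappa-1},\qquad r-1+\Delta=\kappa-3.
\end{equation}
For $r\ge r_\ast$, the maximum in \eqref{eq:theta} is attained at $n=\kappa$, so the integrand of \eqref{eq:E2} vanishes. Therefore
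\[
4\,\mathcal E(\kappa,\kappa)=\int_0^{r_\ast}\Big(\frac{1-r+\Delta}{2(1+r)}-\frac{\kappa-r}{\kappa+r}\Big)\frac{\dd r}r.
\]
From $\Delta'=(1+r+2q^2)/\Delta$ one obtains
\[
\frac{\dd}{\dd r}\log(r-1+\Delta)=\frac{1+r+\Delta}{2r\Delta},\qquad
\frac{\dd}{\dd r}\arctan\frac{q(r-1)}\Delta=\frac{2q}{(1+r)\Delta}.
\]
It follows that $4\,\mathcal E(\kappa,\kappa)=F(r_\ast)-F(0^+)$, where
\[
F(r)=\log\frac{(r-1+\Delta)(\kappa+r)^2}{r(1+r)}+q\arctan\frac{q(r-1)}\Delta.
\]
As $r\to0$, we have $(r-1+\Delta)/r\to2(1+q^2)=(\kappa+1)^2/(2\kappa)$. Hence
\[
F(0^+)=\log\frac{\kappa(\kappa+1)^2}2-q\arctan q.
\]
At $r=r_\ast$, \eqref{eq:rstar} gives $q(r-1)/\Delta=(q^2-1)/(2q)$, whose arctangent is $2\arctan q-\pi/2$. Hence
\[
F(r_\ast)=\log\frac{16\kappa(\kappa-1)}{\kappa+1}+q\Big(2\arctan q-\frac\pi2\Big).
\]
Subtracting gives the formula. The asymptotics follow from $q\sim\sqrt\kappa/2$.
\end{proof}

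\begin{proof}[Proof of (iii)]
Implied constants depend only on $\kappa_0$. Let $j(r)=\theta(r)-\frac{\kappa_0-r}{\kappa_0+r}\ge0$, and note that $|P+Q|\ge1+r$ in \eqref{eq:theta}.

For $r\ge1$, we have $j(r)\le\theta(r)+1\le2\max|P/(P+Q)|\le2\kappa_0/r$. For $r\le1/\kappa_1$, we have $\theta(r)\le1+2\max|Q/(P+Q)|\le1+2r\kappa_1$, so $j(r)\le2r\kappa_1+2r$. These two ranges contribute $O(1)$ to \eqref{eq:E2}.

For $1/\kappa_1\le r\le1$, set $\eta(r)=r+1/(r\kappa_1)$, and divide the numerator and denominator in \eqref{eq:theta} by $r\kappa_1$. The numerator becomes $n+O(\eta)$. The denominator becomes $(n^2+\kappa_0)/(1+\kappa_0)+O(\eta)$ and is at least $1$. Consequently
\[
j(r)=\max_{n\in[1,\kappa_0]}\frac{(1+\kappa_0)n}{n^2+\kappa_0}-1+O(\eta(r))=\frac{(\sqrt{\kappa_0}-1)^2}{2\sqrt{\kappa_0}}+O(\eta(r)).
\]
Since $\int_{1/\kappa_1}^1\eta(r)\,\dd r/r\le2$, the claim follows from \eqref{eq:E2}.
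\end{proof}

\subsection{Proof of Theorem~\ref{thm:sde}}
As $b_i\to\infty$, the discs $\D[1/b_i,1]$ increase and their union is dense in $\D[0,1]$. By monotone convergence, $\log\bar\Lambda(\sigma)$ is given by \eqref{eq:omega} with $\D_0=\D_1=\D[0,1]$. Apply Lemma~\ref{lem:disc}(iii) with $P=u^2\zeta_1\in\D[0,u^2]$ and $Q=\zeta_0+\sigma^2u\in\D[\sigma^2u,1+\sigma^2u]$. This gives
\begin{equation}\label{eq:noisy}
2\omega(u)-1=\max_{n\in[0,u^2]}\frac{n^2+n-C}{An^2+C},\qquad A=1+\frac{1+2\sigma^2u}{u^2},\quad C=\sigma^2u(1+\sigma^2u).
\end{equation}
Let $g(u)=\frac14\sqrt{u/(1+u^2)}$. Then $\sigma/(4\sqrt{AC})$ is at most $g(u)$, and it converges to $g(u)$ as $\sigma\to0$. Moreover, by Euler's Beta integral,
\[
\int_0^\infty g(u)\frac{\dd u}u=\frac14\int_0^\infty\frac{\dd u}{\sqrt{u(1+u^2)}}=\frac{\Gamma(1/4)^2}{8\,\Gamma(1/2)}=c_\star.
\]

\emph{Upper bound.}
Since $A\ge1$ and $An^2+C\ge2n\sqrt{AC}$, equation \eqref{eq:noisy} yields $\omega(u)\le1+g(u)/\sigma$. We also have $\omega(u)\le u/\sigma^2$, because $|P|\le u^2$ and $|P+Q|\ge\sigma^2u$. Using the second bound for $u\le\sigma^2$ and the first for $u\ge\sigma^2$, we obtain
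\[
\log\bar\Lambda(\sigma)\le1+\int_{\sigma^2}^\infty\Big(\frac1{1+u}+\frac{g(u)}\sigma\Big)\frac{\dd u}u\le1+\log(1+\sigma^{-2})+\frac{c_\star}\sigma.
\]

\emph{Lower bound.}
For $\sigma^2\le2$, the choice $\zeta_0=\zeta_1=1$ shows that $\omega(u)\ge u^2/(1+u)^2$. Since $\frac u{1+u}-\frac{u^2}{(1+u)^2}=\frac u{(1+u)^2}$, we can write
\[
\log\bar\Lambda(\sigma)+1=\int_0^\infty\Big(\omega(u)-\frac{u^2}{(1+u)^2}\Big)\frac{\dd u}u,
\]
with a nonnegative integrand. Fix $u>0$. For small $\sigma$, the number $n=\sqrt{C/A}$ lies in $[0,u^2]$, and \eqref{eq:noisy} gives $\omega(u)\ge1/(4\sqrt{AC})$. Hence $\liminf_{\sigma\to0}\sigma\omega(u)\ge g(u)$. By Fatou's lemma, $\liminf_{\sigma\to0}\sigma\log\bar\Lambda(\sigma)\ge c_\star$, which completes the proof.\qed

\end{document}
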